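# Sharp Generalization Bounds for Adaptive Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier features can be adapted to a dataset by fitting their frequencies and weights to the kernel matrix of a few landmarks. For $r$ features and $n$ random landmarks in dimension $d$, Li et al. (2019) bounded the generalization error by roughly $\sqrt{dr/n}$. The loss being minimized is only of order $1/r$, which raises a question: *how many landmarks are needed to measure this loss at its own scale?* We prove that, above an explicit sample size, the error over all feature maps with loss at most $\ell$ is

$$O\Big(\sqrt{\ell\,(\kappa+\sqrt\ell)\,D\log(16/\ell)/n}\Big).$$

Here $\kappa\le1$ is the normalized Frobenius norm of the kernel matrix, $D=1+d\log(1+R^2/d)$, and $R$ is the frequency radius times the data diameter. The number of features does not appear. A lower bound for Gaussian kernels shows that every factor, including the logarithm, is necessary over a wide range of parameters.

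## Introduction

Random Fourier features (Rahimi and Recht 2008) replace a shift-invariant kernel by an average of $r$ cosines, with mean squared error at most $1/r$. Li et al. (2019) improve on this by learning the frequencies and weights. They minimize the empirical kernel approximation loss (EKAL) $L_n$ on $n$ landmarks, as a substitute for the loss $L$ on the whole dataset. Their main theorem, Proposition 1 of that paper, states that with probability at least $1-\delta$,

$$\sup_f|L_n(f)-L(f)|\le4\sqrt{\frac{2\log(1/\delta)}n}+16\sqrt{\frac{(dr+r-1)(\log n+2\log(3R+9))}n}.\tag{1}$$

They note that (1) calls for about $dr$ landmarks, whereas about $r$ are enough in their experiments. To reach the Monte Carlo level $1/r$, the bound in fact needs $n\gtrsim dr^3$.

Existing tools close part of this gap. Convexity removes the number of components from bounds for kernel learning (Ying and Campbell 2009; Letarte, Morvant, and Germain 2019). It can be combined with uniform convergence over frequencies (Sriperumbudur and Szabó 2015; Bullins, Zhang, and Zhang 2018). Optimistic rates for smooth losses (Srebro, Sridharan, and Tewari 2010), applied to disjoint pairs of landmarks, gain a further factor $\sqrt\ell$ at loss level $\ell$, at the price of several logarithms. The logarithms in such scalar quadratic problems have been reduced in work on restricted isometries (Bourgain 2014; Haviv and Regev 2016; Brugiapaglia et al. 2021), most recently by Burstein, Iosevich, and Krause (2026).

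A reduction to disjoint pairs, however, treats the $n^2$ observed kernel entries as if there were only $n/2$. In this paper we treat each *row* of the error matrix as one vector-valued observation. Positive definiteness limits the fluctuations of a row, and this multiplies the complexity by $\kappa+\sqrt\ell$. The gain can be polynomial in $r$, as Table 1 shows.

**Table 1:** Landmarks sufficient for $|L_n-L|\le\frac12\max\{L,1/r\}$ uniformly, up to logarithmic factors. The middle rows indicate what the cited tools give when applied to EKAL.

| Analysis | Landmarks |
|---|---|
| Bound (1) | $dr^3$ |
| Convexity | $Dr^2$ |
| Optimistic rates on disjoint pairs | $Dr$ |
| This paper | $\kappa Dr+D\sqrt r+(Dr)^{2/3}$ |

Our contributions are: (1) A generalization bound that is free of $r$ and adapts to both the loss and the kernel norm. (2) A deviation inequality for squared norms of Hilbert-valued mixtures, on which the bound rests. (3) A condition under which $O(r)$ landmarks suffice, with or without replacement. (4) A lower bound for Gaussian kernels that matches up to an absolute constant.

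## Adaptive Fourier Features

### Empirical Kernel Approximation Loss

Let $k$ be a continuous, real, positive semidefinite (PSD), shift-invariant kernel with $k(0)=1$. Let $P$ be a distribution on a compact set $\mathcal X\subset\mathbb R^d$, and let $\mathcal W$ be a compact set of frequencies. After rescaling, $\mathcal X$ has diameter at most $1$ and $\|w\|\le R$ on $\mathcal W$. The class $\mathcal F$ consists of the functions

$$f(z)=\int\cos(w^\top z)\,d\mu(w),$$

where $\mu$ is a probability measure on $\mathcal W$. Bound (1) concerns the subclass $\mathcal F_r$, in which $\mu$ has at most $r$ atoms.

For a distribution $Q$, write $\|g\|_Q^2=\iint g(x-y)^2\,dQ(x)\,dQ(y)$. Given independent landmarks $x_1,\dots,x_n\sim P$ with $n\ge2$, define

$$L(f)=\|f-k\|_P^2,\qquad L_n(f)=\frac2{n(n-1)}\sum_{i<j}(f-k)^2(x_i-x_j).$$

Both lie in $[0,4]$. Our bounds involve

$$\kappa=\|k\|_P,\qquad D=1+d\log(1+R^2/d).$$

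If $P$ is uniform on $N$ points with kernel matrix $\mathbf K$, then $\kappa=\|\mathbf K\|_{\mathrm F}/N$.

We write $Qh=\int h\,dQ$, and $P_n$ for the empirical measure. The letters $c,C$ denote positive absolute constants that may change from line to line. An empty supremum is zero.

### Smoothing the Spectral Measure

We first express each $f$ exactly as a mixture whose law is close to a fixed prior. Gaussian perturbation of a parameter is a standard PAC-Bayesian device (see Catoni and Giulini 2017). Set

$$\rho_f=\mu*N(0,\mathbf I),\qquad\pi=N\big(0,(1+R^2/d)\mathbf I\big),\qquad\psi_v(z)=e^{\|z\|^2/2}\cos(v^\top z).$$

**Claim 1.** *Let $Q$ be a distribution on $\mathcal X$, and let $a(v,x)=(\psi_v-k)(x-\cdot)\in L_2(Q)$. For every $f\in\mathcal F$ and $x\in\mathcal X$, we have $\mathrm{KL}(\rho_f\|\pi)\le D$ and $\mathbb E_{v\sim\rho_f}a(v,x)=(f-k)(x-\cdot)$. For independent $v,v'\sim\rho_f$,*

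$$\big(\mathbb E\langle a(v,x),a(v',x)\rangle^2\big)^{1/2}\le8\big(\|k\|_Q+\|f-k\|_Q\big).\tag{2}$$

*Proof.* With $b=1+R^2/d$ and $\|w\|\le R$,

$$\mathrm{KL}(N(w,\mathbf I)\|\pi)=\tfrac12\big((d+\|w\|^2)/b-d+d\log b\big)\le\tfrac d2\log b.$$

Convexity of KL gives the first assertion. The second follows from $\mathbb E\cos(v^\top z)=e^{-\|z\|^2/2}f(z)$.

The left side of (2) is the $L_2(Q\otimes Q)$ norm of

$$M(y,y')=\mathbb E\big[(\psi_v-k)(x-y)\,(\psi_v-k)(x-y')\big].$$

The product formula for cosines gives

$$\begin{aligned}|M(y,y')|\le{}&\tfrac e2|f(y-y')|+\tfrac e2|f(2x-y-y')|+|f(x-y)k(x-y')|\\&+|k(x-y)f(x-y')|+|k(x-y)k(x-y')|.\end{aligned}$$

The kernel $f^2$ is PSD, so Cauchy–Schwarz yields $\iint f^2(y-y')\,dQ'(y)\,dQ(y')\le\|f\|_{Q'}\|f\|_Q$ for every distribution $Q'$.

Taking $Q'$ to be the reflection of $Q$ about $x$ shows that $f(2x-y-y')$ has norm at most $\|f\|_Q$. Taking $Q'=\delta_x$ gives $\int f^2(x-y)\,dQ(y)\le\|f\|_Q$, and the same holds for $k$. Hence the norm of $M$ is at most

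$$e\|f\|_Q+2\sqrt{\|f\|_Q\|k\|_Q}+\|k\|_Q\le4(\|f\|_Q+\|k\|_Q).$$

The triangle inequality gives (2). □

## Squared Norms of Mixtures

In this section, $\pi$ is a distribution on an arbitrary space $V$, and $a$ is a bounded measurable map from $V\times\mathcal X$ to a separable real Hilbert space. Write $h_\rho(x)=\|\mathbb E_{v\sim\rho}a(v,x)\|^2$.

**Claim 2.** *Let $D\ge1$ and $\sigma>0$. Let $\mathcal R$ be a nonempty countable family of distributions $\rho$ on $V$ such that*

$$\mathrm{KL}(\rho\|\pi)\le D,\qquad\mathbb E_{v,v'\sim\rho}\langle a(v,x),a(v',x)\rangle^2\le\sigma^2\quad\text{for all }x.$$

*For all integers $n,J\ge1$ and all real $\theta$,*

$$\log\mathbb E\exp\Big(\frac n\sigma\sup_{\rho\in\mathcal R}\big[\theta(P_n-P)h_\rho-56\theta^2(P_nh_\rho+Ph_\rho+\sigma2^{-J})\big]\Big)\le CDJ.$$

*Proof.* Dividing $a$ by $\sqrt\sigma$, assume $\sigma=1$. Until the last step, fix $x_1,\dots,x_n$. For $\rho\in\mathcal R$, put $h_i=h_\rho(x_i)$. Since $h_i=\mathbb E\langle a(v,x_i),a(v',x_i)\rangle$, we have $h_i\in[0,1]$.

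We will estimate $h_i$ without bias from about $1/h_i$ draws of $v$. The difficulty is to describe cheaply how many draws each index needs.

**Estimators and tests:** For $1\le j\le J$, let

$$\tau_j=2^{-j},\qquad m_j=128/\tau_j,\qquad\rho_j=\rho^{\otimes2m_j}.$$

On $V^{2m_j}$, average $a(\cdot,x_i)$ over the first $m_j$ coordinates and, separately, over the last $m_j$. Let $Y_{ij}$ be the inner product of the two averages. Then $\rho_jY_{ij}=h_i$.

Let $g$ and $\Sigma$ be the mean and covariance operator of $a(v,x_i)$ under $\rho$. The moment hypothesis says $\|\Sigma+g\otimes g\|_{\mathrm{HS}}\le1$, so $\|\Sigma\|_{\mathrm{HS}}\le1$. Therefore

$$\operatorname{Var}Y_{ij}=\frac{2\langle g,\Sigma g\rangle}{m_j}+\frac{\|\Sigma\|_{\mathrm{HS}}^2}{m_j^2}\le\frac{2h_i}{m_j}+\frac1{m_j^2},\qquad\rho_jY_{ij}^2\le(h_i+\tau_j)^2.\tag{3}$$

For the tests $\varphi_{ij}=\mathbf 1\{Y_{ij}>3\tau_j/2\}$, Chebyshev's inequality gives

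$$h_i\le\tau_j\ \Rightarrow\ \rho_j\varphi_{ij}\le\tfrac14,\qquad h_i\ge2\tau_j\ \Rightarrow\ \rho_j\varphi_{ij}\ge\tfrac34.\tag{4}$$

**Descent on tensor powers:** Put $\alpha=8^{-J}$. Algorithm 1, which is used only in the analysis, maintains a distribution $\nu$. At stage $j$, an index $i$ is *violated* if $|\rho_j\varphi_{ij}-\nu\varphi_{ij}|\ge1/4$.

> **Algorithm 1** Describing the Level Sets
>
> Initialize $\nu=\pi^{\otimes2m_1}$. For $j=1,\dots,J$:
>
> 1. While more than $\alpha n$ indices are violated, choose a violated $i$ uniformly at random. Let $b$ be the sign of $\rho_j\varphi_{ij}-\nu\varphi_{ij}$. Record $(i,b)$, and replace $\nu$ by the distribution proportional to $e^{b\varphi_{ij}}\nu$.
> 2. Record STOP, and set $B_j=\{i:\nu\varphi_{ij}>1/2\}$.
> 3. Replace $\nu$ by $\nu\otimes\nu$.

By Hoeffding's lemma, an update changes $\mathrm{KL}(\rho_j\|\nu)$ by

$$-b\,\rho_j\varphi_{ij}+\log\nu e^{b\varphi_{ij}}\le-\tfrac14+\tfrac18=-\tfrac18.$$

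The potential $\mathrm{KL}(\rho_j\|\nu)/(2m_j)$ is nonnegative and initially at most $D$. It does not change between stages, because its numerator and denominator both double. If stage $j$ makes $U_j$ updates, it follows that

$$\sum_j\tau_jU_j\le2048D.\tag{5}$$

**Variance of the partition:** For $j<J$, let $T_j=B_j\setminus\bigcup_{l<j}B_l$, and let $T_J$ contain all remaining indices. Call $i$ exceptional if it is violated at the end of some stage. There are at most $J\alpha n$ such indices.

Suppose $i\in T_j$ is not exceptional. If $j\ge2$, then $i\notin B_{j-1}$, so (4) gives $h_i<4\tau_j$. For $j=1$ this inequality is trivial. If $j<J$, then $i\in B_j$, so (4) also gives $h_i>\tau_j$. By (3),

$$\tau_j^{-1}\rho_jY_{ij}^2\le25\tau_j\le25(h_i+\tau_J).$$

For an exceptional index the left side is at most $4/\tau_J$, and $4J\alpha n/\tau_J\le2n\tau_J$. Every run therefore satisfies

$$\sum_j\tau_j^{-1}\sum_{i\in T_j}\rho_jY_{ij}^2\le27\sum_i(h_i+\tau_J).\tag{6}$$

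**Cost of the partition:** The record $\omega$ up to the $j$th STOP determines $T_j=T_j(\omega)$ *without reference to $\rho$*, since the updates can be replayed. Let $\lambda_j$ be the law of this record.

Define a reference law $\lambda_j^0$ by emitting independent symbols until the $j$th STOP, where STOP has probability $1/2$ and each $(i,b)$ has probability $1/(4n)$. Each update contributes a factor of at most $4/\alpha$ to the likelihood ratio, and each STOP contributes $2$. Hence

$$\mathrm{KL}(\lambda_j\|\lambda_j^0)\le\log(4/\alpha)\sum_{l\le j}\mathbb EU_l+j\log2.$$

Since $\sum_{j\ge l}\tau_j\le2\tau_l$, inequality (5) gives

$$\sum_j\tau_j\,\mathrm{KL}(\lambda_j\|\lambda_j^0)\le CDJ.\tag{7}$$

**Change of measure:** Let $\epsilon_i$ be independent random signs, and define

$$W_j=\int\exp\Big(\sum_{i\in T_j(\omega)}\Big[\frac{\theta\epsilon_iY_{ij}}{\tau_j}-\frac{\theta^2Y_{ij}^2}{2\tau_j^2}\Big]\Big)\,d\big(\lambda_j^0\otimes\pi^{\otimes2m_j}\big).$$

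These variables do not depend on $\rho$, and $\mathbb E_\epsilon W_j\le1$.

Apply the variational inequality $QF\le\mathrm{KL}(Q\|Q_0)+\log Q_0e^F$ to this integral, with $Q=\lambda_j\otimes\rho_j$. The divergence is at most $\mathrm{KL}(\lambda_j\|\lambda_j^0)+2m_jD$. Multiply by $\tau_j$ and sum over $j$. The sets $T_j$ partition the indices in every run, so (6) and (7) give, for all $\rho$ simultaneously,

$$\theta\sum_i\epsilon_ih_i-14\theta^2\sum_i(h_i+\tau_J)\le CDJ+\sum_j\tau_j\log W_j.$$

As $\sum_j\tau_j\le1$, Hölder's inequality yields

$$\mathbb E_\epsilon\exp\sup_\rho\Big[\theta\sum_i\epsilon_ih_i-14\theta^2\sum_i(h_i+\tau_J)\Big]\le e^{CDJ}.\tag{8}$$

**Symmetrization:** By Jensen's inequality, we may replace $Ph_\rho$ in the claim by its average over an independent sample $x_1',\dots,x_n'$. Exchanging $x_i$ and $x_i'$ leaves the $\theta^2$ term unchanged, so we may insert signs $\epsilon_i$ in the linear term. Split the supremum into one part for each sample. Cauchy–Schwarz and (8), applied with $\pm2\theta$, complete the proof. □

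Sampling from a mixture goes back to Maurey (Pisier 1981), and decomposition by level sets is central in Bourgain (2014) and Haviv and Regev (2016). Paying for exponential-weights corrections with relative entropy is the entropic descent of Burstein, Iosevich, and Krause (2026). For vectors, a linear correction would have to encode a direction in Hilbert space. Algorithm 1 avoids this by using scalar tests on tensor powers. Its accounting of entropy per copy resembles that of multilevel diversity coding (Yeung and Zhang 1999).

## Generalization Error Analysis

We now state the main result. For $\ell\in(0,4]$ and $\delta\in(0,1)$, define

$$\Lambda=\log\frac{16}\ell,\qquad\eta=\frac{D\Lambda+\log(1/\delta)}n,\qquad s=\kappa+\sqrt\ell+n^{-1/2}+\eta.$$

**Proposition 1.** *With probability at least $1-\delta$, for all $\ell\in(0,4]$ simultaneously,*

$$\sup_{f\in\mathcal F:\,L(f)\le\ell}|L_n(f)-L(f)|\le C\big(\sqrt{\ell s\eta}+s\eta\big).\tag{9}$$

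When $(\kappa+\sqrt\ell)\eta\le\ell$ and $n\ge(\kappa+\sqrt\ell)^{-2}$, the right side is $O\big(\sqrt{\ell(\kappa+\sqrt\ell)\eta}\big)$, as announced. Taking $\ell=4$, and using the trivial bound when $\eta>1$, gives

$$\sup_{f\in\mathcal F}|L_n(f)-L(f)|\le C\sqrt{\frac{D+\log(1/\delta)}n}.\tag{10}$$

This special case removes both $r$ and $\log n$ from (1). It is also bounded independently of the dimension, since $D\le1+R^2$.

*Proof.* First fix $\ell$. We may assume that $\{f:L(f)\le\ell\}$ is nonempty, and replace it by a countable subset that is dense in the uniform norm on $\mathcal X-\mathcal X$. Let $Z$ be the left side of (9), and let $\hat\kappa=\|k\|_{P_n}$.

**Sampling rows, then columns:** Split the landmark indices into sets $A,B$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$, with empirical measures $P_A,P_B$. Both sizes are at least $n/3$. Put

$$L_A=\iint(f-k)^2(x-y)\,dP_A\,dP,\qquad L_{AB}=\iint(f-k)^2(x-y)\,dP_A\,dP_B.$$

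Let $\sigma_Q\in(0,24]$ be the supremum of the right side of (2) over our class. We have $P_A\le3P_n$. Also $\|f-k\|_{P_n}^2\le L_n(f)\le\ell+Z$, because $f(0)=k(0)$. Thus

$$\max\{\sigma_P,\sigma_{P_A}\}\le\hat\sigma:=24\big(\kappa+\hat\kappa+\sqrt{\ell+Z}\big),$$

and $\hat\sigma$ does not depend on the split.

Take $J=\lceil\log_2(16/\ell)\rceil$ and a deterministic $\theta>0$. We use Claims 1 and 2 twice, each time with both $\theta$ and $-\theta$. First use the sample $A$, with $Q=P$ and $\sigma=\sigma_P$. Then condition on the landmarks in $A$ and use the sample $B$, with $Q=P_A$ and $\sigma=\sigma_{P_A}$, both of which are now fixed.

We obtain nonnegative variables $\xi_A,\xi_{AB}$, each satisfying $\log\mathbb Ee^\xi\le CD\Lambda$, such that for all $f$ in the class,

$$\begin{aligned}|L_A-L|&\le56\theta(L_A+L+2\ell)+3\hat\sigma\xi_A/(\theta n),\\|L_{AB}-L_A|&\le56\theta(L_{AB}+L_A+2\ell)+3\hat\sigma\xi_{AB}/(\theta n).\end{aligned}$$

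Add these inequalities. Each of $L,L_A,L_{AB}$ is at most $\ell$ plus the sum of the left sides. So for $\theta$ at most a small absolute constant $\theta_0$,

$$|L_{AB}-L|\le C\theta\ell+C\hat\sigma(\xi_A+\xi_{AB})/(\theta n).$$

The average of $L_{AB}$ over all splits is $L_n$. By Jensen's inequality, the average $\bar\xi$ of $(\xi_A+\xi_{AB})/2$ satisfies $\log\mathbb Ee^{\bar\xi}\le CD\Lambda$. Markov's inequality then shows that, with probability at least $1-\delta/2$,

$$Z\le C\theta\ell+C\hat\sigma\eta/\theta.\tag{11}$$

**Bounding the empirical kernel norm:** We use Talagrand's inequality (Bousquet 2002). For a countable class of functions bounded by $1$ with variances at most $\varsigma^2$, the supremum $S$ of $|P_n-P|$ satisfies $S\le C(\mathbb ES+\varsigma\sqrt{u/n}+u/n)$ with probability at least $1-e^{-u}$.

Let $\Phi$ be the feature map of the kernel $k^2$. Then $\|\Phi\|=1$, $\kappa=\|P\Phi\|$, and $\hat\kappa=\|P_n\Phi\|$. For any unit vector $g$,

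$$P\langle g,\Phi\rangle^2\le\|P(\Phi\otimes\Phi)\|_{\mathrm{HS}}=\|k^2\|_P\le\kappa.$$

Moreover, $\mathbb E\|(P_n-P)\Phi\|\le n^{-1/2}$. With probability at least $1-\delta/2$, therefore,

$$\hat\kappa\le\kappa+C\big(n^{-1/2}+\sqrt{\kappa\eta}+\eta\big)\le Cs.$$

**Solving for $Z$:** On both events, $\hat\sigma\le C(s+\sqrt Z)$. Substituting in (11) and absorbing $\sqrt Z$ gives

$$Z\le C\big(\theta\ell+s\eta/\theta+\eta^2/\theta^2\big).$$

Choose $\theta=\min\{\theta_0,\sqrt{s\eta/\ell}\}$. Since $\eta\le s$ and $\ell\le s^2$, we have $\eta^2/\theta^2\le C\eta^2+\eta\ell/s\le Cs\eta$. This proves (9) for fixed $\ell$.

Finally, apply the result at $\ell_i=4\cdot2^{-i}$ with failure probability $2^{-i-1}\delta$, for all $i\ge0$. This at most doubles $\eta$. Rounding any $\ell$ up to some $\ell_i$ changes only the constant. □

### Number of Landmarks

**Corollary 1.** *Let $\varepsilon\in(0,1/2]$, $\ell\in(0,4]$, and $\Gamma=D\Lambda+\log(1/\delta)$. If*

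$$n\ge C\max\Big\{\frac{(\kappa+\sqrt\ell)\Gamma}{\varepsilon^2\ell},\ \Big(\frac\Gamma{\varepsilon^2\ell}\Big)^{2/3}\Big\},$$

*then with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$|L_n(f)-L(f)|\le\varepsilon\max\{L(f),\ell\}.$$

*On this event, any $\hat f,f_0\in\mathcal F$ with $L_n(\hat f)\le L_n(f_0)$ and $L(f_0)\le\ell$ satisfy $L(\hat f)\le L(f_0)+4\varepsilon\ell$.*

*Proof.* The assumption gives $s\eta/\ell\le c\varepsilon^2$, with $c$ as small as we wish. This ratio decreases in $\ell$, so we may apply (9) at level $\max\{L(f),\ell\}$. Next,

$$L(\hat f)\le L(f_0)+\varepsilon\ell+\varepsilon\max\{L(\hat f),\ell\}.$$

This gives first $L(\hat f)\le3\ell$, and then the last assertion. □

At the Monte Carlo level $\ell=1/r$, with $r\ge2$ and fixed $\varepsilon,\delta$, it is enough to have

$$n\gtrsim(\kappa r+\sqrt r)\,D\log r+(rD\log r)^{2/3}.$$

In particular, **$O(r)$ landmarks suffice when $\kappa\lesssim1/(D\log r)$ and $r\gtrsim(D\log r)^2$.**

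### Sampling without Replacement

The algorithm of Li et al. (2019) samples without replacement, a case that (1) does not cover. Let $P$ be uniform on $N\ge n$ data points, let $T$ be a uniformly random set of $n$ indices, and let $L^s(f)=\|f-k\|_{P_T}^2$.

**Corollary 2.** *Proposition 1 and Corollary 1 hold with $L_n$ replaced by $\frac{n(N-1)}{N(n-1)}L^s$.*

*Proof.* Draw $n$ indices with replacement, and complete the set of distinct ones uniformly at random to a set $T$ of size $n$. By symmetry $T$ is uniform. Since $f(0)=k(0)$, the rescaled loss equals $\mathbb E[L_n(f)\mid T]$. Its deviation at level $\ell$ is therefore at most $\mathbb E[Z\mid T]$.

Let $b(u)$ be the right side of (9) at $\delta=e^{-u}$. For $t\ge1$ we have $b(tu)\le t^2b(u)$, so $\Pr[Z>t^2b(u)]\le e^{-tu}$. Integrating gives $(\mathbb EZ^u)^{1/u}\le Cb(u)$ for $u\ge1$. By Jensen's inequality the same holds for $\mathbb E[Z\mid T]$. Apply Markov's inequality with $u=1+\log(1/\delta)$, and take the same union over levels as before. □

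## Lower Bounds

We show that (9) is sharp already for Gaussian kernels. Let $\mathcal X$ and $\mathcal W$ be the centered balls of radii $1/2$ and $R$. Let $k(z)=e^{-\gamma^2\|z\|^2/2}$ with $\gamma\ge R/(2\sqrt d)$. At equality, $R$ is twice the root mean square norm of a Monte Carlo frequency.

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose $0<\kappa_0\le1/2$ and*

$$0<\ell\le\min\{c_0\kappa_0^2,\,D\kappa_0^3\},\qquad D\ge24\Lambda,\qquad R\ge1600\Lambda^2\sqrt d,\qquad r\ge400/\ell.$$

*For every $n\ge2$, some finitely supported $P$ with $\kappa_0\le\kappa\le10\kappa_0$ satisfies*

$$\mathbb E\sup_{f\in\mathcal F_r:\,L(f)\le\ell}|L_n(f)-L(f)|\ge c\min\Big\{\ell,\ \sqrt{\frac{\ell\kappa_0D\Lambda}n}\Big\}.$$

*Proof.* We place the data at random, and align the features with the points that happen to be oversampled. Set

$$\zeta=e^{-2\Lambda}=(\ell/16)^2,\qquad t=\lfloor D/24\rfloor,\qquad q=\lceil1200\kappa_0/\ell\rceil,\qquad p=\frac{1-\kappa_0}{tq}.$$

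Then $t\ge D/48$. For small $c_0$, we also have $\log q\ge36$ and $\log q\asymp\Lambda$.

**The data:** Let $G$ be $N(0,\mathbf I/(36d\Lambda))$ conditioned on $\mathcal X$. By Gaussian concentration, the conditioning removes mass at most $\zeta$. So its characteristic function satisfies $|\phi_G(u)|\le3\zeta$ whenever $\|u\|\ge\varrho:=12\Lambda\sqrt d$.

Call a symmetric distribution $\mu$ *spread* if it gives mass at most $\zeta$ to every ball of radius $\varrho$. Its Fourier transform $F$ then satisfies, for every $x$,

$$\mathbb E_{y\sim G}F(y-x)^2\le\iint|\phi_G(w-w')|\,d\mu(w)\,d\mu(w')\le4\zeta.\tag{12}$$

Let $y_0=0$, and draw $y_1,\dots,y_{tq}$ independently from $G$. The distribution $P$ puts mass $\kappa_0$ on $y_0$ and mass $p$ on each other point. In particular, $\kappa\ge\kappa_0$.

**The features:** For each $A\subset\{1,\dots,tq\}$ of size $t$, let $\mu_A$ be uniform on the Bohr set

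$$\{w\in\mathcal W:\cos(w^\top y_i)\ge1/2\text{ for all }i\in A\}.$$

We bound its volume by the usual pigeonhole argument. Divide the circle into six equal arcs, and partition the ball of radius $R/2$ into $6^t$ cells according to the arcs containing the phases $w^\top y_i$, $i\in A$. Subtracting one of its own points moves the largest cell into the Bohr set.

Put $b=R/\sqrt d$, so that $40\Lambda\le\sqrt b$ and $D\le3d\log b$. A ball of radius $\varrho$ has $\mu_A$-mass at most

$$6^t(2\varrho/R)^d\le e^{D/12}b^{-d/2}\le e^{-D/12}\le\zeta.$$

Its mass under $N(0,\gamma^2\mathbf I)$ is at most $(\sqrt e\,\varrho/(\gamma\sqrt d))^d\le b^{-d/2}\le\zeta$. Thus $\mu_A$ and the spectral measure of $k$ are both spread.

Let $f_A\in\mathcal F_r$ be the average of $r$ cosines with frequencies drawn independently from $\mu_A$. Suppose $i\notin A\cup\{0\}$ and $j\ne i$. Then $y_i$ is independent of $(y_j,\mu_A)$, and (12) gives

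$$\mathbb E(f_A-k)^2(y_i-y_j)\le16\zeta+2/r\le\ell/100.\tag{13}$$

Pairs of distinct indices in $A\cup\{0\}$ have total mass at most $2\kappa_0/q+1/q^2\le3\kappa_0/q$. They contribute at most $\ell/100$ to the loss. Hence $\mathbb EL(f_A)\le\ell/50$. Using $\ell\le D\kappa_0^3$, we also get

$$\mathbb E\kappa^2\le\kappa_0^2+1/(tq)+4\zeta\le3\kappa_0^2.$$

So the event $\mathcal E_A=\{L(f_A)\le\ell,\ \kappa\le10\kappa_0\}$ has probability at least $0.95$.

Write $h_f(x)=\int(f-k)^2(x-y)\,dP(y)$. By exchangeability, $\mathbb E[\mathbf 1_{\mathcal E_A}h_{f_A}(y_i)]$ takes one of three values, none depending on $A$. Call them $\beta_0$ for $i=0$, $\beta_1$ for $i\in A$, and $\beta_2$ otherwise.

By (13), $\beta_2\le\ell/100$. For $i\in A$ we have $f_A(y_i)\ge1/2$, while $\Pr[k(y_i)>1/4]\le64\zeta\le0.05$. The atom at zero therefore gives $\beta_1\ge0.9\kappa_0/16$. It follows that $\beta_1-\beta_2\ge\kappa_0/25$.

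**Choosing the oversampled points:** Let $n_i$ count the landmarks with index $i$. These counts are independent of the points $y_i$ and of the family $(f_A)$. Divide $\{1,\dots,tq\}$ into $t$ blocks of size $q$, and let $A$ contain an index of largest count from each block. Conditioning on the counts gives

$$\mathbb E\big[\mathbf 1_{\mathcal E_A}(P_n-P)h_{f_A}\big]=(\beta_1-\beta_2)\,\frac tn\,\mathbb E\max_{1\le i\le q}(n_i-np).\tag{14}$$

Assume first that $n\ge n_0:=\lceil(\log q)/p\rceil\asymp\kappa_0D\Lambda/\ell$. The reverse Chernoff bound of Klein and Young (2015) states that

$$\Pr[\mathrm{Bin}(n,p)\ge(1+u)np]\ge e^{-9u^2np}\quad\text{if }0<u,p\le\tfrac12\text{ and }u^2np\ge3.$$

So each event $\{n_i-np\ge\frac13\sqrt{np\log q}\}$ has probability at least $1/q$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so these events have nonpositive covariances. By the second moment method, one of the $q$ events occurs with probability at least $1/2$.

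The negative part of the maximum has mean at most $\mathbb E(n_1-np)_-\le\sqrt{np}/2$. As $\log q\ge36$, the expected maximum is at least $\sqrt{np\log q}/12$. Hence (14) is at least $c\sqrt{\ell\kappa_0D\Lambda/n}$. Some realization of $P$ with $\kappa\le10\kappa_0$ must then satisfy

$$\mathbb E\sup_{f\in\mathcal F_r:\,L(f)\le\ell}|(P_n-P)h_f|\ge c\sqrt{\ell\kappa_0D\Lambda/n}.$$

**Returning to EKAL:** Write the Hoeffding decomposition as $L_n-L=H_1+H_2$, where $H_1=2(P_n-P)h_f$ and $H_2$ is degenerate. Resample each landmark independently with probability $1/2$, and call the resulting loss $L_n'$. Given the original landmarks, $L_n'-L$ has mean $H_1/2+H_2/4$. Therefore

$$H_1=4\,\mathbb E[L_n'-L\mid x_1,\dots,x_n]-(L_n-L).$$

This gives $\mathbb E\sup|H_1|\le5\,\mathbb E\sup|L_n-L|$, which settles the case $n\ge n_0$.

For $n<n_0$, use the distribution constructed for $n_0$. The loss $L_{n_0}$ is the average of $L_n$ over all subsamples of size $n$. So the expected deviation at $n$ is at least that at $n_0$, which is at least $c\ell$. □

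Under these hypotheses, $n\ge\kappa_0D\Lambda/\ell$ implies that $\sqrt\ell$, $n^{-1/2}$, and $D\Lambda/n$ are all at most $\kappa_0$. Integrating the tail in Proposition 1 shows that the worst-case expected deviation over distributions with $\kappa\le10\kappa_0$ is

$$\Theta\Big(\sqrt{\ell\,\kappa_0\,D\log(16/\ell)/n}\Big).$$

For smaller $n$, the deviation is at least a constant fraction of $\ell$. Taking $\kappa_0=1/2$ and $\ell=400/r$, we see that when $r$, $D$, and $R$ are large enough, some datasets need order $rD\log r$ landmarks for a small uniform relative error. A guarantee with $O(r)$ landmarks therefore requires some condition on the data.

The global bound (10) is sharp in every dimension once $R$ and $r$ exceed absolute constants. To see this, take $\kappa_0=1/2$ and a small constant $\ell$. Apply Proposition 2 in a subspace of dimension $\min\{d,\lfloor R^2/C\rfloor\}$, which changes $D$ by at most a constant factor. The worst-case expected deviation over distributions and Gaussian kernels is then $\Theta(\min\{1,\sqrt{D/n}\})$.

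## Conclusion

The generalization error of adaptive Fourier features is controlled by the loss level, the Frobenius norm of the kernel matrix, and the complexity $D$, however many features are learned. Our bound is optimal up to absolute constants in the range of Proposition 2, and we have not tried to optimize those constants. Two questions remain open. We do not know whether the bound is sharp when $\ell>D(\kappa+\sqrt\ell)^3$. Also, the lower bound concerns uniform deviation, so a particular training algorithm might succeed with fewer landmarks.
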